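\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\yhat}{\widehat{y}}
\newcommand{\DP}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\margin}{margin}

\title{Sparsity and Margins of Fenchel-Young Losses:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blondel, Martins and Niculae showed that a Fenchel-Young loss has a separation
margin whenever its prediction function reaches the whole probability simplex,
and that the converse holds for separable entropies. We prove this theorem in
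a few lines, from the definition of the loss and the fact that a concave
function of one variable lies below its tangents. The same lines compute the
margin of every separable entropy, which previously took a second proof and
two derivatives. They also identify the margin as the side length of the
smallest cube of scores from which every distribution can be predicted.
Finally, we recover the non-separable and structured margin formulas, and show
by an example that the converse fails for general entropies.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The softmax gives positive probability to every class, and the logistic loss
never vanishes. The sparsemax of \citet{MA16} differs on both counts: it can
output any distribution, including \textbf{sparse} ones, and its loss is zero
once the correct class leads by a fixed \textbf{margin}.

\citet{BMN20}, henceforth BMN, explained why these two features go together.
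Their framework attaches a prediction function and a loss to each generalized
entropy. Their key result, Proposition~6, says that a surjective prediction
function forces a margin, and that the two properties are equivalent when the
entropy is separable. They prove it by describing the subdifferential at a
vertex, deriving a variational formula for the margin, solving a KKT system,
and building subgradients differently on and off the support of a
distribution. A further argument, using the Hessian of the entropy, then
evaluates the margin.

\paragraph{This paper.}
We give a direct proof that needs none of these intermediate results. For an
entropy $\sum_i h(p_i)$ and a fixed $m>0$, it is a single cycle:
\begin{align*}
\text{scores in $[0,m]^d$ predict every distribution}
&\;\Rightarrow\; \text{a lead of $m$ gives zero loss}\\
&\;\Rightarrow\; h'(0)-h'(1)\le m\\
&\;\Rightarrow\; \text{scores in $[0,m]^d$ predict every distribution.}
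\end{align*}
Each arrow is one inequality, and the first does not use separability. Since
\textbf{the same $m$ comes back at the end}, the cycle gives the equivalence
and the exact margin at once. The whole proof consists of \S\ref{sec:fy} and
\S\ref{app:main}; the other results are complements.

\paragraph{Previous papers.}
The theorem and the margin formulas are due to BMN, and their unstructured
versions first appeared in \citet{BMN19}. Our argument keeps three elementary
ideas from their proofs: lowering competing scores preserves zero loss, the
margin can be tested on an edge of the simplex, and supporting lines can be
added coordinate by coordinate. We compare the two proofs in
\S\ref{sec:related}.

\paragraph{Notation.}
Throughout, $d\ge2$, and $\triangle^d$ is the set of probability vectors in
$\RR^d$, with vertices $e_1,\dots,e_d$. For a function $\Omega$ that is finite
exactly on a set $C$, we put
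$\Omega^*(\theta)=\sup_{q\in C}[\DP{\theta}{q}-\Omega(q)]$. We write
$\theta\in\partial\Omega(p)$ when $\Omega(q)\ge\Omega(p)+\DP{\theta}{q-p}$ for
all $q\in C$.

\paragraph{Table of contents.}
\begin{itemize}
\item[\S\ref{sec:fy}] Prediction functions and Fenchel-Young losses;
\item[\S\ref{sec:margin}] Separation margins;
\item[\S\ref{sec:structured}] Margins for structured outputs;
\item[\S\ref{sec:related}] Related work;
\item[\S\ref{app:proofs}] Proofs.
\end{itemize}

\section{Prediction functions and Fenchel-Young losses}
\label{sec:fy}

This section recalls the setting of BMN (\S\ref{sec:def}) and records the
three facts that our proof uses (\S\ref{sec:prop}).

\subsection{Definitions}
\label{sec:def}

BMN consider entropies $\HH\colon\triangle^d\to\RR$ with the following
properties.
\begin{itemize}
\item[\textbf{A.1.}] $\HH$ vanishes at the vertices.
\item[\textbf{A.2.}] $\HH$ is strictly concave.
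\item[\textbf{A.3.}] $\HH$ is invariant under permutations of the coordinates.
\end{itemize}
We call $\HH$ \textbf{uniformly separable} if $\HH(p)=\sum_i h(p_i)$ for a
concave $h\colon[0,1]\to\RR$. BMN take $h$ concave as well, both in their
\S4.1 and in their proof. They also take $h\ge0$ and $h(0)=h(1)=0$, which we
will not need.

\begin{definition}[Prediction function and loss]
For $\theta\in\RR^d$ and $p\in\triangle^d$, let
\[
\yhat(\theta)=\argmax_{q\in\triangle^d}\big[\DP{\theta}{q}+\HH(q)\big],
\qquad
L(\theta;p)=(-\HH)^*(\theta)-\HH(p)-\DP{\theta}{p}.
\]
\end{definition}

As in Definition~2 of BMN, the maximum is assumed to be attained, which is
automatic for continuous $\HH$. The maximizer is unique by A.2. The map
$\yhat$ is also written $\nabla(-\HH)^*$; see the remark ending
\S\ref{app:main}.

\subsection{Properties}
\label{sec:prop}

\paragraph{Zero loss.}
Writing out the conjugate gives
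\begin{equation}
L(\theta;p)=\max_{q\in\triangle^d}
\big[\HH(q)-\HH(p)+\DP{\theta}{q-p}\big].
\label{eq:loss}
\end{equation}
The bracket vanishes at $q=p$, so $L\ge0$. Moreover,
\begin{equation}
L(\theta;p)=0
\iff \theta\in\partial(-\HH)(p)
\iff \yhat(\theta)=p,
\label{eq:zero}
\end{equation}
because each of the three statements says that the bracket is never positive.

\paragraph{Monotonicity.}
At a vertex, \eqref{eq:loss} reads
\begin{equation}
L(\theta;e_k)=\max_{q\in\triangle^d}
\Big[\HH(q)-\HH(e_k)-\sum_{j\ne k}q_j(\theta_k-\theta_j)\Big].
\label{eq:gaps}
\end{equation}
Since $q_j\ge0$, this is a non-increasing function of the \textbf{gaps}
$\theta_k-\theta_j$.

\paragraph{Tangent lines.}
For concave $h\colon[0,1]\to\RR$, let $h'$ be the right derivative on $[0,1)$
and the left derivative at $1$. The chord slopes of $h$ are non-increasing in
both endpoints. Hence these derivatives exist, allowing $h'(0)=+\infty$ and
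$h'(1)=-\infty$, and for $s,t\in[0,1]$,
\begin{equation}
h'(1)\le h'(t)\le h'(0),
\qquad
h(s)-h(t)\le h'(t)(s-t)\quad\text{if $h'(t)$ is finite.}
\label{eq:tangent}
\end{equation}

\section{Separation margins}
\label{sec:margin}

We now state the main result. We then turn to non-separable entropies, for
which we compute the margin and show that the equivalence can fail.

\begin{definition}[Separation margin]
A number $m>0$ is \emph{admissible} if, for all $k$ and $\theta$,
\[
\theta_k\ge m+\max_{j\ne k}\theta_j
\quad\Rightarrow\quad L(\theta;e_k)=0.
\]
The loss has the \emph{separation margin property} if some $m$ is admissible.
We write $\margin(L)$ for the infimum of the admissible numbers, with
$\inf\varnothing=\infty$.
\end{definition}

\paragraph{Sparsity and margins.}
The next result is proved in \S\ref{app:main}. Its assertions about (1)--(3)
are Proposition~6 of BMN, with A.1 and A.3 dropped.

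\begin{proposition}[Sparse predictions and separation margins]
\label{prop:main}
Let $\HH$ satisfy A.2, and consider the statements:
\begin{enumerate}
\item[(1)] $\partial(-\HH)(p)\ne\varnothing$ for every $p\in\triangle^d$;
\item[(2)] $\yhat(\RR^d)=\triangle^d$;
\item[(3)] $L$ has the separation margin property.
\end{enumerate}
Then $(1)\Leftrightarrow(2)\Rightarrow(3)$. If $\HH$ is uniformly separable,
all three are equivalent, and for each $m>0$ so are the following:
\[
\text{(a) } \yhat([0,m]^d)=\triangle^d;\qquad
\text{(b) $m$ is admissible};\qquad
\text{(c) } h'(0)-h'(1)\le m.
\]
In particular, $\margin(L)=h'(0)-h'(1)$ in that case.
\end{proposition}

The last formula appears in Proposition~7 of BMN for twice-differentiable $h$.
Here it needs \textbf{no smoothness}.

\paragraph{Example: Tsallis entropies.}
Let $h(t)=(t-t^\alpha)/(\alpha(\alpha-1))$ with $\alpha>1$. The margin is
$1/(\alpha-1)$, and the proof predicts $p$ from the scores
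$\theta_i=p_i^{\alpha-1}/(\alpha-1)$. This includes the range $1<\alpha<2$,
where $h$ has no second derivative at $0$. For the Shannon entropy,
$h'(0)=\infty$, so all the statements fail.

\paragraph{Margins of non-separable entropies.}
Monotonicity in the gaps also gives Proposition~5 of BMN and the rest of their
Proposition~7. For the latter, one derivative at one vertex is enough. The
proof is in \S\ref{app:formula}.

\begin{proposition}[Margin formulas]
\label{prop:formula}
Let $\HH$ satisfy A.1--A.3 and fix $k$.
\begin{enumerate}
\item A number $m>0$ is admissible iff $me_k\in\partial(-\HH)(e_k)$, and
\[
\margin(L)=\sup_{q\in\triangle^d\setminus\{e_1,\dots,e_d\}}
\frac{\HH(q)}{1-\|q\|_\infty}.
\]
\item If $\HH$ is differentiable at $e_k$ with gradient $g$, then
$\margin(L)=g_j-g_k$ for each $j\ne k$.
\end{enumerate}
\end{proposition}

\paragraph{Limits of the equivalence.}
A margin bounds the slopes of $\HH$ at the vertices. In general, it does not
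bound them on the rest of the boundary, as we verify in \S\ref{app:example}.

\begin{proposition}[A margin without full coverage]
\label{prop:example}
Let $d\ge3$ and, with $0\log0=0$, let
\[
\HH(p)=\sum_{i=1}^d
\big[-p_i\log p_i+(1-p_i)\log(1-p_i)+p_i(1-p_i)\big].
\]
Then $\HH$ is continuous and satisfies A.1--A.3, and
$\margin(L)\le3+\log(d-1)$. However, $\yhat$ never takes the value
$(e_1+e_2)/2$.
\end{proposition}

This entropy is a sum over coordinates, but its summand is not concave. The
concavity of $h$ is therefore a necessary part of the definition of uniform
separability, and does not follow from A.1--A.3. No such example exists for
$d=2$, where one can always take $h(t)=\frac12\HH(t,1-t)$.

\section{Margins for structured outputs}
\label{sec:structured}

In this section, the vertices of the simplex are replaced by a set
$\cY\subset\RR^d$ of at least two points, all of Euclidean norm $r$. Given
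$\Omega$ with domain $\conv(\cY)$, the loss is
$L_\Omega(\theta;y)=\Omega^*(\theta)+\Omega(y)-\DP{\theta}{y}$.

\begin{definition}[Structured margin]
A number $m>0$ is \emph{admissible} if $L_\Omega(\theta;y)=0$ whenever
$y\in\cY$ and $\DP{\theta}{y-y'}\ge\frac m2\|y-y'\|^2$ for all $y'\in\cY$. The
margin is again the infimum of the admissible numbers.
\end{definition}

With the gaps now given by $\DP{\theta}{y-y'}$, monotonicity yields
Proposition~8 of BMN (\S\ref{app:structured}).

\begin{proposition}[Structured margin formula]
\label{prop:structured}
A number $m>0$ is admissible iff $my\in\partial\Omega(y)$ for all $y\in\cY$,
and
\[
\margin(L_\Omega)=\sup_{y\in\cY,\ \mu\in\conv(\cY)\setminus\{y\}}
\frac{\Omega(y)-\Omega(\mu)}{r^2-\DP{y}{\mu}}.
\]
\end{proposition}

\section{Related work}
\label{sec:related}

\paragraph{The original proof.}
The closest work is Appendices B.4--B.6 of BMN. The equivalences
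\eqref{eq:zero} are the standard equality case of the Fenchel-Young
inequality; using them directly removes the KKT system. The monotonicity of
\eqref{eq:gaps} does the job of their Lemma~1(2). As it is visible in the
formula for the loss, we need neither symmetry nor order preservation, and we
do not pass through their Proposition~5.

The main difference is in the converse. BMN deduce an upper bound on
$h(t)+h(1-t)$ from their variational formula, and then discard the
non-negative term $h(1-t)$. What remains is $h(t)\le mt$. This handles the
zero coordinates of a distribution, and the others are treated separately. The
discarded term carries part of the margin, so its value must be found afresh.
They do so by reducing the supremum to a line, showing through the Hessian
that a ratio is monotone, and applying L'H\^opital's rule. We keep both terms,
which confines \emph{all} slopes of $h$ to an interval of length $m$. One
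formula then gives scores for every distribution, whatever its support, and
the separate computation of the margin disappears.

\paragraph{Later work on margins.}
\citet{BS21} study binary Fenchel-Young losses with asymmetric entropies.
\citet{BST25} quote the binary case of the theorem, with the margin written as
a limit of derivatives at an endpoint, in their analysis of gradient descent.
\citet{SNMM24} apply the theorem to exact retrieval in Hopfield networks and
extend the SparseMAP margin to factor graphs. We know of no earlier proof of
the multiclass equivalence other than that of Blondel, Martins and Niculae,
and we have not seen condition (a) or Proposition~\ref{prop:example} stated
before.

\paragraph{Steep and nonsteep regularizers.}
In game theory, $\yhat$ is called a choice map. The link between its
surjectivity and finite slopes at the boundary, which is the equivalence of
statements (1) and (2), is well established there \citep{MS16,MZ19}. It goes
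back to the conjugacy theory of \citet{R70}.

\paragraph{Bethe entropy.}
The logarithmic part of the entropy in Proposition~\ref{prop:example} comes
from the Bethe approximation of the permanent. Its concavity on the simplex is
due to \citet[Theorem~20]{V13}; we include a short verification.

\section{Conclusion}

The link between sparsity and margins rests on two facts. The loss at a vertex
cannot increase as the gaps grow, and the margin of a separable entropy is the
total change in the slope of its summand. Together they give the theorem of
BMN, the value of the margin, and bounded scores for every distribution.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:main}}
\label{app:main}

Statements (1) and (2) are equivalent by Eq.~\eqref{eq:zero}.

\paragraph{Coverage gives a margin: $(2)\Rightarrow(3)$.}
For each $k$, choose $\eta^k$ with $\yhat(\eta^k)=e_k$. Let $m>0$ be any upper
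bound on the finitely many gaps $\eta^k_k-\eta^k_j$. If all the gaps
$\theta_k-\theta_j$, $j\ne k$, are at least $m$, then Eqs.~\eqref{eq:gaps}
and~\eqref{eq:zero} give
\[
0\le L(\theta;e_k)\le L(\eta^k;e_k)=0.
\]
So $m$ is admissible.

\paragraph{A margin gives coverage: $(3)\Rightarrow(2)$ for separable $\HH$.}
If $m$ is admissible, then $L(me_1;e_1)=0$. Taking $q=(1-t)e_1+te_2$ in
Eq.~\eqref{eq:gaps} gives
\[
\frac{h(t)-h(0)}{t}-\frac{h(1)-h(1-t)}{t}\le m
\qquad(0<t\le1).
\]
Letting $t\downarrow0$, we get $h'(0)-h'(1)\le m$, so $h'$ is finite on
$[0,1]$. Given $p\in\triangle^d$, set
\[
\theta_i=h'(0)-h'(p_i)\in[0,m].
\]
For every $q\in\triangle^d$, Eq.~\eqref{eq:tangent} and $\sum_i(q_i-p_i)=0$
give
\[
\HH(q)-\HH(p)\le\sum_i h'(p_i)(q_i-p_i)=-\DP{\theta}{q-p}.
\]
This says that $\yhat(\theta)=p$.

\paragraph{The constant.}
The second paragraph has shown (b)~$\Rightarrow$~(c)~$\Rightarrow$~(a). The
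first shows (a)~$\Rightarrow$~(b), since a vector in $[0,m]^d$ has no gap
larger than $m$. \hfill$\blacksquare$

\paragraph{Remark on the notation $\nabla(-\HH)^*$.}
BMN identify $\yhat$ with $\nabla(-\HH)^*$ and write statement (2) with the
latter. The two readings agree even if $\HH$ is not assumed continuous. The
vector $\yhat(\theta)$ is a subgradient of $(-\HH)^*$ at $\theta$, so it
equals the gradient wherever that exists. Thus, if the gradient covers the
simplex, so does $\yhat$. Conversely, if $\yhat$ covers the simplex, then by
statement (1) the function $-\HH$ is a supremum of affine functions on
$\triangle^d$, hence closed. For a closed proper convex function, the
subgradients of the conjugate are exactly the maximizers defining it, and a
finite convex function is differentiable wherever its subgradient is unique
\citep[Theorems 23.5 and 25.1]{R70}. So $\nabla(-\HH)^*=\yhat$ everywhere.

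\subsection{Proof of Proposition~\ref{prop:formula}}
\label{app:formula}

The gaps of $me_k$ all equal $m$. By monotonicity, $m$ is admissible iff
$L(me_k;e_k)=0$ for every $k$, and by A.3 it suffices to check one $k$. By
Eq.~\eqref{eq:zero}, this condition is $me_k\in\partial(-\HH)(e_k)$. By
Eq.~\eqref{eq:gaps} and A.1, it is also
\begin{equation}
\HH(q)\le m(1-q_k)\qquad\text{for all }q\in\triangle^d.
\label{eq:cone}
\end{equation}
Imposing this for every $k$ amounts to $\HH(q)\le m(1-\|q\|_\infty)$, which
proves part~1.

For part~2, the number
\[
c=g_j-g_k=\lim_{t\downarrow0}\HH\big((1-t)e_k+te_j\big)/t
\]
is positive by A.1--A.2 and independent of $j\ne k$ by A.3. By
Eq.~\eqref{eq:cone}, every admissible $m$ is at least $c$. And $c$ is
admissible, because $\HH$ lies below its tangent plane:
$\HH(q)\le\DP{g}{q-e_k}=c(1-q_k)$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:example}}
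\label{app:example}

Write $\HH(p)=S(p)+1-\|p\|^2$, where $S(p)=\sum_i s(p_i)$ and
$s(t)=-t\log t+(1-t)\log(1-t)$. Continuity, A.1 and A.3 are immediate.

\paragraph{Strict concavity.}
Let $p\in\triangle^d$ have positive coordinates, let $\sum_i v_i=0$, and put
$Q=\sum_i v_i^2/p_i$. By the Cauchy-Schwarz inequality,
\[
v_i^2=\Big(\sum_{j\ne i}v_j\Big)^2\le(1-p_i)\Big(Q-\frac{v_i^2}{p_i}\Big),
\qquad\text{that is,}\qquad
\frac{v_i^2}{1-p_i}\le p_iQ.
\]
The second derivative of $S$ at $p$ along $v$ is $\sum_i v_i^2/(1-p_i)-Q$,
which is therefore at most $0$. By continuity, $S$ is concave on
$\triangle^d$, and adding $1-\|p\|^2$ gives A.2.

\paragraph{Margin.}
Let $q\in\triangle^d$ and $t=1-q_k$. The inequality $-x\log x\le1-x$ gives
$s(q_k)\le t+t\log t$. By Jensen's inequality,
\[
\sum_{j\ne k}s(q_j)\le-\sum_{j\ne k}q_j\log q_j\le-t\log t+t\log(d-1).
\]
Finally, $1-\|q\|^2\le1-q_k^2\le2t$. Adding the three bounds gives
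Eq.~\eqref{eq:cone} with $m=3+\log(d-1)$.

\paragraph{A missed distribution.}
Let $p=(e_1+e_2)/2$ and $q=p+t(e_3-e_1)$. For any fixed $\theta$, the bracket
in Eq.~\eqref{eq:loss} is $t\log(1/t)+O(t)$ as $t\downarrow0$. This is
positive for small $t$, so $\yhat(\theta)\ne p$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:structured}}
\label{app:structured}

We have
\[
L_\Omega(\theta;y)=\sup_{\mu\in\conv(\cY)}
\big[\Omega(y)-\Omega(\mu)-\DP{\theta}{y-\mu}\big]\ge0.
\]
For fixed $\mu$, the term $\DP{\theta}{y-\mu}$ is a fixed convex combination
of the gaps $\DP{\theta}{y-y'}$, so the loss is non-increasing in these gaps.
Because $\|y\|=\|y'\|$, the gaps of $\theta=my$ are exactly
$\frac m2\|y-y'\|^2$. Hence $m$ is admissible iff $L_\Omega(my;y)=0$ for all
$y\in\cY$. This says that $my\in\partial\Omega(y)$, or explicitly,
\[
\Omega(y)-\Omega(\mu)\le m\big(r^2-\DP{y}{\mu}\big)
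\qquad\text{for all }\mu\in\conv(\cY).
\]
For $\mu\ne y$ we have $r^2-\DP{y}{\mu}\ge\frac12\|y-\mu\|^2>0$, since
$\|\mu\|\le r$. So $m>0$ is admissible iff it is at least the stated supremum.
That supremum is non-negative, because exchanging two points of $\cY$ in the
roles of $y$ and $\mu$ changes the sign of the ratio. It therefore equals the
margin. \hfill$\blacksquare$

\end{document}
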